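\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Lower bounds for furthest-element parallel methods for systems of equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hieu's parallel hybrid method evaluates $N$ resolvents in each round and keeps only the output furthest from the current point. We show that this rule limits every method based on it, even for equilibrium problems that come from convex minimization. Let $N$ convex functions on an infinite-dimensional Hilbert space have a common minimizer within distance $R$ of the starting point, and let the proximal step sizes be at most $1$. If $N\ge 2\log_2(R/\eps)+5$, then every deterministic or randomized method that sees only the furthest output and its index needs, in the worst case, $\Omega\big((R/\eps)^2/\log^5(R/\eps)\big)$ rounds to make all unit-step residuals at most $\eps$. Hieu's method needs $O((R/\eps)^2)$ rounds, so it is optimal in this class up to the logarithmic factor. With the mean of the outputs in place of the furthest one, $O(\sqrt N R/\eps)$ rounds suffice. We also prove a lower bound of order $(R/\eps)^{2-\eta}$ for projections onto $O_{t,\eta}(\log(R/\eps))$ convex sets, when the reported set is chosen adversarially among those that are furthest up to a fixed factor $t<1$.
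\end{abstract}

\section{Introduction}\label{intro}
Throughout, $H$ is an infinite-dimensional real Hilbert space. Given a closed convex set $C\subset H$, monotone bifunctions $f_i$ and inverse strongly monotone operators $A_i$, a system of generalized equilibrium problems reads
\begin{equation}\label{GEP}
\text{find } x\in C \text{ with } f_i(x,y)+\langle A_ix,y-x\rangle\ge 0\quad\text{for all } y\in C,\ i=1,\dots,N.
\end{equation}
We consider one of its most tractable forms,
\begin{equation}\label{CM}
\text{find } x\in F:=\bigcap_{i=1}^N\operatorname{argmin}g_i,
\end{equation}
where the $g_i$ are proper, convex and lower semicontinuous on $H$. Write
$$T_r^ix=\prox_{rg_i}x=\operatorname*{argmin}_{y\in H}\Big\{g_i(y)+\frac1{2r}\|y-x\|^2\Big\}.$$
Two cases will be used, both with $C=H$. If the $g_i$ are finite, then \eqref{CM} is \eqref{GEP} with $f_i(x,y)=g_i(y)-g_i(x)$ and $A_i=0$, and $T_r^i$ is the resolvent of $f_i$. If $g_i$ is the indicator function of a set $Q_i$, then $T_r^i$ is the projection $P_{Q_i}$, and \eqref{CM} is \eqref{GEP} with $f_i=0$ and $A_i=I-P_{Q_i}$. We are given $x_0$ with $d(x_0,F)\le R$, and we look for a point $x$ with
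$$\res(x):=\max_{i}\|x-T_1^ix\|\le\eps .$$
We put $\Lambda=R/\eps$.

Hybrid projection methods were developed by Nakajo and Takahashi \cite{NT} and by Takahashi, Takeuchi and Kubota \cite{TTK}. Duan \cite{Duan} applied them to systems of equilibrium problems by composing the $N$ resolvents. Following Anh and Hieu \cite{AH}, Hieu \cite{Hieu} replaced this sequential step by $N$ parallel evaluations, of which only the furthest output is retained. For problem \eqref{CM} his method is
\begin{equation}\label{Hieu}
\left\{
\begin{array}{l}
C_0=H,\qquad y_n^i=T_{r_n}^ix_n,\quad i=1,\dots,N,\\
i_n\in\operatorname{argmax}_i\|y_n^i-x_n\|,\qquad \bar y_n=y_n^{i_n},\\
z_n=\alpha_nx_n+(1-\alpha_n)\bar y_n,\\
C_{n+1}=\{v\in C_n:\|z_n-v\|\le\|x_n-v\|\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{array}
\right.
\end{equation}
The step sizes $r_n$ in \cite{Hieu} are bounded, and we normalize the bound to $1$. Hieu proves strong convergence. Related selection rules, known as remotest controls, are studied in \cite{BK,CNR}. A standard argument shows that \eqref{Hieu} needs $O(\Lambda^2)$ rounds. Since \eqref{CM} is a minimization problem, one may hope to reach the accelerated order $\Lambda$ by processing the points $\bar y_n$ in a better way.

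Earlier results leave room for this. The classical construction of Nemirovski and Yudin \cite{NY} gives a lower bound of order $\Lambda^2$, but it uses about $\Lambda^2$ half-spaces. When the method chooses which component to evaluate, the bounds of Woodworth and Srebro \cite{WS} for finite sums with proximal access, and those of Carmon, Jambulapati, Jin and Sidford \cite{CJJS} for maxima of smooth functions, are accelerated in the accuracy and polynomial in $N$. The closest model to ours is that of Zhang and Sra \cite{ZS} and Lin and Zhang \cite{LZ}, in which only the smooth component with the largest \emph{value} is reported. Lin and Zhang obtain acceleration there, at a cost linear in $N$. An exactly furthest projection is an answer of this kind for the function $\frac12\max_i d(\cdot,Q_i)^2$.

We prove that selection by the largest \emph{displacement} behaves differently. With only $N=O(\log\Lambda)$ Lipschitz convex functions, every method based on it needs $\Omega(\Lambda^2/\log^5\Lambda)$ rounds. For such $N$, a single processor that evaluates the resolvents in turn needs only $O(\Lambda\log^{3/2}\Lambda)$ evaluations. Thus $N$ processors that report the furthest element are, in the worst case, almost quadratically slower than one processor. For fixed $N\ge5$ and large $\Lambda$ our lower bound has order $2^{N/2}N^{-1/2}\Lambda$, so no bound $\mathrm{poly}(N)\Lambda$ is possible. For projections we show that any fixed relative error in choosing the furthest set has a similar effect.

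Section~\ref{pre} specifies the model and collects the tools. The two constructions and the lower bounds are in Section~\ref{main}, and Section~\ref{example} works through one round on a concrete instance.

\section{Preliminaries}\label{pre}
\begin{definition}
Let $0<t\le1$. An index $i$ is \emph{$t$-furthest} at $(x,r)$ if $\|x-T_r^ix\|\ge t\max_j\|x-T_r^jx\|$. For $t=1$ we say \emph{furthest}. A \emph{method with $n$ rounds} makes queries $(x^k,r^k)\in H\times(0,1]$, $k=0,\dots,n-1$, and then outputs a point $x^n$. The answer to a query $(x,r)$ is a pair $(i,T_r^ix)$ with a $t$-furthest index $i$. Each query, and the output, is a measurable function of the previous answers and of a random seed.
\end{definition}
A method may depend on $x_0,N,R,\eps$ and $t$. Its memory and arithmetic are unrestricted, and its queries need not lie in the span of the answers.

\begin{definition}
$\mathcal C_N(\Lambda)$ is the least $n$ for which some method with $n$ rounds and furthest answers achieves $\res(x^n)\le\eps$ with probability at least $1/2$, for every problem \eqref{CM} with $d(x_0,F)\le R$ and every choice of permitted answers. The number $\mathcal P_N^t(\Lambda)$ is defined in the same way for indicator functions and $t$-furthest answers.
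\end{definition}

\begin{remark}\label{scale}
Replacing each $g_i$ by $\lambda^2g_i((\cdot-x_0)/\lambda)$ conjugates all the $T_r^i$ by the map $x\mapsto x_0+\lambda x$. Hence the two quantities depend on $x_0,R,\eps$ only through $\Lambda$. In the constructions we may take $x_0=0$ and choose any convenient value of $\eps$.
\end{remark}

\begin{lemma}[\cite{BC}]\label{prox}
Let $g$ be proper, convex and lower semicontinuous, and let $y=\prox_{rg}x$.
\begin{itemize}
\item[\rm i.] $(x-y)/r\in\partial g(y)$, and $\prox_{rg}$ is firmly nonexpansive.
\item[\rm ii.] The Moreau envelope $h(x)=\min_z\{g(z)+\frac12\|z-x\|^2\}$ is convex and has the same minimizers as $g$. Its gradient $I-\prox_g$ is $1$-inverse strongly monotone.
\item[\rm iii.] If $g$ is a maximum of finitely many continuous convex functions, then $\partial g(y)$ is the closed convex hull of the subdifferentials at $y$ of those that attain the maximum at $y$.
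\end{itemize}
\end{lemma}

The next two upper bounds are standard, and we include them for comparison.

\begin{lemma}\label{upper}
{\rm i.} Method \eqref{Hieu} with $r_n=1$ and $0<\alpha_n\le1/2$ gives $\mathcal C_N(\Lambda)\le\lceil16\Lambda^2\rceil$. Run with $t$-furthest indices, it gives $\mathcal P_N^t(\Lambda)\le\lceil16\Lambda^2/t^2\rceil$.

{\rm ii.} If each round returns the mean $\frac1N\sum_iT_1^ix$ instead, then $2\sqrt N\Lambda$ rounds suffice.
\end{lemma}
\begin{proof}
i. We have $F\subset C_{k+1}\subset C_k$ and $x_k=P_{C_k}x_0$. Hence $\|x_k-x_0\|\le R$ and
$$\|x_{k+1}-x_k\|^2\le\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2.$$
Since $x_{k+1}\in C_{k+1}$, also $\|\bar y_k-x_k\|\le2\|z_k-x_k\|\le4\|x_{k+1}-x_k\|$. So $\sum_k\|\bar y_k-x_k\|^2\le16R^2$. Among the first $n$ iterates, the one with the smallest reported displacement has residual at most $4R/(t\sqrt n)$.

ii. Let $h_i$ be the Moreau envelope of $g_i$ minus its minimum, and let $h=\frac1N\sum_ih_i$. One round evaluates the $1$-Lipschitz gradient of $h$. After $n$ evaluations, Nesterov's method gives a point $x$ with $h(x)\le2R^2/(n+1)^2$; see \cite{Nes} and \cite[Theorem 4.4]{BT}. Then $\|x-T_1^ix\|^2\le2h_i(x)\le2Nh(x)\le4NR^2/(n+1)^2$.
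\end{proof}

Our constructions use the decomposition of an initial segment of the integers by digits, familiar from Fenwick trees \cite{Fen}. Fix integers $b\ge2$ and $L\ge1$.

\begin{definition}
Every integer $w$ with $1\le w<b^L$ can be written uniquely as
$$w=w^-+c\,b^l,\qquad 0\le l<L,\quad 1\le c<b,\quad b^{l+1}\mid w^- .$$
We call $l=l(w)$ the \emph{level} and $\tau(w)=(l,c)$ the \emph{type} of $w$. The \emph{prefixes} of $w$ are the nonzero terms of $w,w^-,(w^-)^-,\dots$
\end{definition}
There are $L(b-1)$ types. A number $w$ has at most $L$ prefixes $a$, and the intervals $[a^-,a)$ partition $[0,w)$.

\begin{lemma}\label{digits}
{\rm i.} If $a$ is a prefix of $\nu$, $w>a$ and $\tau(w)=\tau(a)$, then $w^->\nu$.

{\rm ii.} If $w<\nu$ and $\tau(w)=\tau(\nu)$, then $\nu$ has a prefix $a$ with $l(a)>l(w)$ and $a^-\le w^-<w<a\le\nu^-$.
\end{lemma}
\begin{proof}
i. Put $l=l(a)$. The numbers $a^-<w^-$ are multiples of $b^{l+1}$, so $w^-\ge a^-+b^{l+1}>\nu$.

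ii. Put $l=l(w)$. By part i, $w<\nu^-$. Hence $w\in[a^-,a)$ for a prefix $a$ of $\nu^-$. Both $a$ and $a^-$ are multiples of $b^{l+1}$. Therefore $l(a)>l$. Also $a^-\le w^-$, because $w^-$ is the largest such multiple not exceeding $w$.
\end{proof}

The last tool is the technique of hiding a chain of coordinates by a random rotation \cite{WS,CDHS}. Fix a unit vector $e_*\in H$, an integer $K\ge1$ and numbers $\rho,\delta>0$. A \emph{frame} is an orthonormal system $e_1,\dots,e_K$ orthogonal to $e_*$. A point $x$ is \emph{$k$-blind} if either $\|x\|>\rho$, or $|\langle x,e_j\rangle|\le\delta$ for all $j>k$.

\begin{lemma}\label{frame}
Let a problem \eqref{CM} and a set of permitted answers to each query be attached to every frame. Let $T_i^{[k]}(x,r)$, $1\le k\le K$, be measurable functions of $x,r,e_1,\dots,e_k$ only. Suppose that for $0\le k<K$ every permitted answer $(i,y)$ to a query $(x,r)$ with $k$-blind $x$ satisfies $y=T_i^{[k+1]}(x,r)$. Then for every method with $n<K$ rounds there is a frame for which, with probability at least $0.99$, the output is $n$-blind whichever permitted answers are given.
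\end{lemma}
\begin{proof}
Choose the frame uniformly in a subspace of $e_*^\perp$ of dimension $d>K$, independently of the seed. For each sequence of indices $(i_0,\dots,i_{n-1})$, consider the simulated run in which the query $(x^k,r^k)$ receives the answer $(i_k,T_{i_k}^{[k+1]}(x^k,r^k))$. In this run $x^k$ depends only on the seed and on $e_1,\dots,e_k$. Given these, each $e_j$ with $j>k$ is uniform on the unit sphere of a space of dimension $d-k$. By Chebyshev's inequality,
$$\Pr\big(\|x^k\|\le\rho,\ |\langle x^k,e_j\rangle|>\delta\big)\le\frac{\rho^2}{\delta^2(d-K)} .$$
So the probability that some $x^k$, $k\le n$, in some simulated run is not $k$-blind is at most $N^nK^2\rho^2/(\delta^2(d-K))$. This is less than $0.01$ for large $d$. By Fubini's theorem the same bound holds over the seed for some fixed frame. Outside this event, induction on $k$ shows that every true run coincides with the simulated run for its own sequence of indices.
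\end{proof}

\section{Main results}\label{main}
We build a problem in which every round uncovers at most one new vector of a frame. The difficulty is that a method can query points whose known coordinates decrease slowly to zero. Constraints between neighbouring coordinates are then almost satisfied. Constraints between the distant coordinates $w^-$ and $w$ exclude such points, but their resolvents can reveal vectors far ahead. We distribute these constraints among the functions by type, and use the extra direction $e_*$ to control the lengths of the displacements. A resolvent that would reveal too much will then never be the furthest.

\begin{construction}\label{con1}
\textbf{Initialization.} Choose integers $b\ge2$, $L\ge1$, $1\le J<b^L$ and $m\ge1$. Put $K=mJ$, take a frame $e_1,\dots,e_K$, and set
\begin{gather*}
\pi_l=\sqrt{3(2L+l)}\quad(0\le l\le L+1),\qquad \Pi=\pi_{L+1},\qquad E=72L,\\
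\theta_l=12(L-l+1)E\quad(0\le l<L),\qquad D=40E\max\{L^2,\sqrt m\},\\
\delta=K^{-1/2},\qquad \rho=D\sqrt K+\Pi .
\end{gather*}
Define the affine functions
$$s(x)=\langle x,e_*\rangle,\qquad \xi_0(x)=D,\qquad \xi_j(x)=\langle x,e_j\rangle\ \ (1\le j\le K),\qquad \zeta_w=\xi_{mw}\ \ (0\le w\le J).$$
\textbf{Step 1.} Let $B=\{x:s(x)=0,\ \|x\|\le D\sqrt K\}$ and $g_1=\Pi\, d(\cdot,B)$.

\noindent\textbf{Step 2.} Let
$$g_2=\max\Big\{0,\ \max_{1\le w\le J}(\pi_Ls-\zeta_w-2E),\ \max_{0\le w<\nu\le J}(\pi_Ls+\zeta_\nu-\zeta_w-4E)\Big\}.$$
\textbf{Step 3.} For $i=3,4$ let
$$g_i=\max\{0,\pi_Ls+\chi_i\},\qquad \chi_i=\Big(\sum_{1\le j\le K,\ j\equiv i\ (\mathrm{mod}\ 2)}(\xi_{j-1}-\xi_j-2\delta)_+^2\Big)^{1/2}.$$
\textbf{Step 4.} For each type $\tau=(l,c)$ let $g_\tau$ be the maximum of $0$ and of the functions
$$V_w=\pi_ls+\zeta_{w^-}-\zeta_w-\theta_l,\qquad U_w=\zeta_{w^-}-2\zeta_w+2E-\theta_l,$$
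where $w$ runs over the integers of type $\tau$ in $[1,J]$.
\end{construction}

These $L(b-1)+4$ functions are convex, Lipschitz and nonnegative. They all vanish at $u=D\sum_je_j$, so $u\in F$, and $\|u\|=D\sqrt K$.

The functions under the maxima in Steps 2--4, including $0$, are called \emph{pieces}. Each piece has the form $\pi s+\psi$, where $0\le\pi\le\pi_L$ and $\psi$ is a function of $\xi_1,\dots,\xi_K$. The function $\psi$ is $\sqrt5$-Lipschitz for the pieces $U_w$ and $\sqrt2$-Lipschitz for the others. For a query $(x,r)$ put $v_i=\|x-T_r^ix\|/r$. Since $5<\pi_0^2$ and $\pi_l^2+2<\pi_{l+1}^2$, Lemma~\ref{prox} gives
\begin{equation}\label{speed}
v_i<\Pi\quad\text{for } i\ne1,\qquad v_\tau<\pi_{l+1}\le\pi_L\quad\text{for }\tau=(l,c).
\end{equation}
Let $g_i^{[k]}$ be obtained by deleting all pieces of $g_2$ and $g_\tau$, and all summands of $\chi_3$ and $\chi_4$, that involve some $\xi_j$ with $j>k$. Put $g_1^{[k]}=g_1$. The mappings $T_i^{[k]}(x,r)=\prox_{rg_i^{[k]}}x$ depend continuously on $x,r,e_1,\dots,e_k$ and on nothing else. For given $x,r,k$, we call an index $i$ \emph{safe} if $T_r^ix=T_i^{[k+1]}(x,r)$.

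In the next three lemmas we fix $0\le k<K$, $0<r\le1$ and a point $x$ with
\begin{equation}\label{near}
d(x,B)<\Pi,\qquad |\xi_j(x)|\le\delta\quad\text{for all } j>k .
\end{equation}
The symbols $\zeta_w$ and $\chi_i$ now denote values at $x$. We call $w$ \emph{hidden} if $mw>k$; in that case $|\zeta_w|\le1$. The \emph{height} of a piece $\pi s+\psi$ is the number $\psi(x)$. A piece of $g_i$ is \emph{active} if it attains the maximum at the point $T_r^ix$.

\begin{lemma}\label{height}
The height of an active piece is greater than the height of any piece of the same function minus $E$. In particular,
\begin{equation}\label{UV}
V_w\text{ active}\ \Longrightarrow\ \zeta_w>E,\qquad\qquad U_w\text{ active}\ \Longrightarrow\ \zeta_w<3E .
\end{equation}
\end{lemma}
\begin{proof}
Let $y=T_r^ix$ with $i\neq1$. By \eqref{speed} and \eqref{near}, $\|y-x\|<\Pi$ and $|s(y)|<2\Pi$. Hence every piece satisfies
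$$|\pi s(y)+\psi(y)-\psi(x)|\le2\Pi^2+\sqrt5\,\Pi<3\Pi^2\le36L=E/2 .$$
This proves the first claim. The height of $U_w$ minus that of $V_w$ equals $2E-\zeta_w$, which gives \eqref{UV}.
\end{proof}

Suppose that no active piece of $g_2$, or of some $g_\tau$, involves a hidden $w$. Then that function agrees with its truncation near its proximal point, so its index is safe by convexity.

\begin{lemma}\label{guards}
The indices $1,2,3,4$ are safe. If $\max\{v_2,v_3,v_4\}<\pi_L$, then
\begin{equation}\label{regular}
\zeta_w>-3E,\qquad \zeta_\nu<\zeta_w+5E\quad(w\le\nu),\qquad \zeta_w-\zeta_{w+1}<2E\sqrt m
\end{equation}
whenever the subscripts lie in $\{0,\dots,J\}$.
\end{lemma}
\begin{proof}
The index $1$ is safe by definition. For the index $2$, let $\nu$ be hidden. The pieces $\pi_Ls-\zeta_\nu-2E$ and $\pi_Ls+\zeta_\nu-\zeta_0-4E$ have heights at most $1-2E$. For $1\le w<\nu$, the height of $\pi_Ls+\zeta_\nu-\zeta_w-4E$ is at least $2E-1$ below that of $\pi_Ls-\zeta_w-2E$. By Lemma~\ref{height}, none of these pieces with hidden $\nu$ is active. So the index $2$ is safe.

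Let $i\in\{3,4\}$ and $y=T_i^{[k+1]}(x,r)$. The summands of $\chi_i$ involve disjoint pairs $\{j-1,j\}$. Hence the coordinates in a deleted summand, for which $j\ge k+2$, are the same at $y$ as at $x$. They have modulus at most $\delta$, so the summand vanishes at $y$. Thus $g_i(y)=g_i^{[k+1]}(y)$, while $g_i\ge g_i^{[k+1]}$ everywhere. It follows that $y=T_r^ix$.

If the zero piece of $g_i$ is not active for some $i\in\{2,3,4\}$, then $s(x-T_r^ix)=r\pi_L$ by Lemma~\ref{prox}, and so $v_i\ge\pi_L$. Under the hypothesis, therefore, all three zero pieces are active. By Lemma~\ref{height}, all pieces of $g_2,g_3,g_4$ then have heights less than $E$. For $g_2$ this gives the first two inequalities in \eqref{regular}. For the third, the Cauchy--Schwarz inequality gives
$$\zeta_w-\zeta_{w+1}\le2m\delta+\sqrt m\,(\chi_3^2+\chi_4^2)^{1/2}<\sqrt m\,(2+\sqrt2E)<2E\sqrt m .\qedhere$$
\end{proof}

\begin{lemma}\label{fire}
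Assume \eqref{regular}. Let $a$ be a prefix of some $\nu\le J$, and suppose that
$$\zeta_a\ge8E,\qquad \zeta_{a^-}-\zeta_a\ge\theta_{l(a)}+E,\qquad \zeta_w\le13E\quad\text{for all } w>\nu .$$
Then $v_{\tau(a)}\ge\pi_{l(a)}$.
\end{lemma}
\begin{proof}
Put $l=l(a)$. The piece $V_a$ has height at least $E$, so every active piece of $g_{\tau(a)}$ has positive height. This excludes the zero piece. Let $\tau(w)=\tau(a)$. If $w\le a$, then $\zeta_w>\zeta_a-5E\ge3E$, and $U_w$ is not active by \eqref{UV}. If $w>a$, then $w^->\nu$ by Lemma~\ref{digits}.i. The height of $U_w$ is then less than $13E+6E+2E-\theta_l$, which is negative because $\theta_l\ge24E$. Thus only pieces $V_w$ are active. By Lemma~\ref{prox}, $s(x-T_r^{\tau(a)}x)=r\pi_l$.
\end{proof}

\begin{lemma}\label{chain}
Let $0\le k<K$ and $0<r\le1$, and let $x$ be $k$-blind. Then $\max_iv_i\ge\pi_0$, and every furthest index at $(x,r)$ is safe.
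\end{lemma}
\begin{proof}
If $d(x,B)\ge\Pi$, then $v_1=\Pi$, and by \eqref{speed} the only furthest index is $1$. Otherwise $\|x\|<\rho$, so \eqref{near} holds. If $\max\{v_2,v_3,v_4\}\ge\pi_L$, then no type is furthest by \eqref{speed}, and Lemma~\ref{guards} gives the claim. We may therefore assume \eqref{regular}.

\emph{Some displacement is large.} Let $\nu$ be the largest index with $\zeta_\nu\ge13E$. It exists because $\zeta_0=D$, and $\nu<J$ because $J$ is hidden. By \eqref{regular}, $\zeta_\nu<13E+2E\sqrt m\le15E\sqrt m$. Hence $\zeta_0-\zeta_\nu>25L^2E$, and in particular $\nu\ge1$. This difference is the sum of $\zeta_{a^-}-\zeta_a$ over the at most $L$ prefixes $a$ of $\nu$. So some prefix satisfies
$$\zeta_{a^-}-\zeta_a>25LE\ge\theta_{l(a)}+E .$$
Moreover $\zeta_a>\zeta_\nu-5E\ge8E$. Lemma~\ref{fire} gives $\max_iv_i\ge\pi_0$.

\emph{A furthest type is safe.} Suppose that $\tau=(l,c)$ is furthest and not safe. Then $U_\nu$ or $V_\nu$ is active for some hidden $\nu$ of type $\tau$. By \eqref{UV} it is $U_\nu$. Comparing it with the zero piece, we get
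\begin{equation}\label{late}
\zeta_{\nu^-}>\theta_l-3E-2>13E .
\end{equation}
Since $v_\tau\ge\pi_0>\sqrt5$, some piece $V_w$ of $g_\tau$ is also active. By \eqref{UV} this $w$ is not hidden, so $w<\nu$. Comparing $V_w$ with the zero piece, we get
\begin{equation}\label{early}
\zeta_{w^-}-\zeta_w>\theta_l-E .
\end{equation}
Lemma~\ref{digits}.ii provides a prefix $a$ of $\nu$ with $l(a)>l$ and $a^-\le w^-<w<a\le\nu^-$. From \eqref{regular}, \eqref{late} and \eqref{early},
$$\zeta_a>\zeta_{\nu^-}-5E>8E,\qquad \zeta_{a^-}-\zeta_a>\zeta_{w^-}-\zeta_w-10E>\theta_l-11E\ge\theta_{l(a)}+E .$$
All indices greater than $\nu$ are hidden, so Lemma~\ref{fire} applies. Together with \eqref{speed} it yields $v_{\tau(a)}\ge\pi_{l+1}>v_\tau$. This contradicts the choice of $\tau$.
\end{proof}

\begin{theorem}\label{theo1}
Let $H$ be infinite-dimensional, let $b\ge2$, $L\ge1$ and $N\ge L(b-1)+4$ be integers, and suppose that
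$$1\le n\le10^{-7}\min\Big\{\frac{b^{L/2}}{\sqrt L}\,\Lambda,\ \frac{\Lambda^2}{L^5}\Big\}.$$
For every method with $n$ rounds, step sizes in $(0,1]$ and furthest answers, there are Lipschitz convex functions $g_1,\dots,g_N$ on $H$ with $d(x_0,F)\le R$ such that $\res(x^n)>\eps$ with probability at least $0.99$, however ties are broken.
\end{theorem}
\begin{proof}
By Remark~\ref{scale} we may take $x_0=0$ and $\eps=2\sqrt L$. Put
$$X=\frac{\Lambda}{1440\sqrt L},\qquad J_0=b^L-1,\qquad Y=\min\Big\{\sqrt{J_0}\,X,\ \frac{X^2}{L^4}\Big\}.$$
The hypothesis implies $Y\ge2n$. Use Construction~\ref{con1} with $J=\min\{J_0,\lfloor Y\rfloor\}$ and $m=\lfloor Y/J\rfloor$, and add zero functions to reach $N$ functions. Then $n\le Y/2<K\le Y$, and so $KL^4\le X^2$. We also have $Km\le X^2$. This is clear for $m=1$, and if $m>1$ then $J=J_0$ and $Km=K^2/J_0\le X^2$. Therefore
$$\|u\|=2880L\max\{L^2,\sqrt m\}\sqrt K\le2880LX=2\sqrt L\,\Lambda=R .$$
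By Lemma~\ref{chain}, the hypothesis of Lemma~\ref{frame} holds. So for some frame the output is $n$-blind with probability at least $0.99$. For such an output, Lemma~\ref{chain} with $r=1$ gives $\res(x^n)\ge\pi_0=\sqrt{6L}>\eps$.
\end{proof}

\begin{corollary}\label{cor1}
There is an absolute constant $c>0$ such that the following hold.
\begin{itemize}
\item[\rm i.] For all large $\Lambda$ and all $N\ge2\log_2\Lambda+5$,
$$\frac{c\,\Lambda^2}{\log^5\Lambda}\le\mathcal C_N(\Lambda)\le\lceil16\Lambda^2\rceil .$$
\item[\rm ii.] For fixed $\eta\in(0,1)$, all large $\Lambda$ and all $N\ge\Lambda^\eta$, we have $c\,\eta^5\Lambda^2\le\mathcal C_N(\Lambda)\le\lceil16\Lambda^2\rceil$.
\item[\rm iii.] For fixed $N\ge5$ and all large $\Lambda$, we have $\mathcal C_N(\Lambda)\ge c\,2^{N/2}N^{-1/2}\Lambda$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theo1}. For i take $b=2$ and $L=\lceil2\log_2\Lambda\rceil$. For ii take $L=\lceil3/\eta\rceil$ and $b=\lceil\Lambda^{2/L}\rceil$, so that $L(b-1)+4\le\Lambda^\eta$ for large $\Lambda$. In both cases $b^{L/2}\ge\Lambda$. For iii take $b=2$ and $L=N-4$. The upper bounds come from Lemma~\ref{upper}.
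\end{proof}

\begin{corollary}\label{cor2}
Let $N=\lceil2\log_2\Lambda\rceil+5$. Methods with furthest answers need $\Omega(\Lambda^2/\log^5\Lambda)$ rounds in the worst case. A deterministic method that evaluates $T_1^1,\dots,T_1^N$ cyclically, one at a time, needs $O(\Lambda\log^{3/2}\Lambda)$ evaluations.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor1}.i with Lemma~\ref{upper}.ii, computing each mean by $N$ evaluations.
\end{proof}

\begin{corollary}\label{cor3}
Theorem~\ref{theo1} also holds in each of the following settings.
\begin{itemize}
\item[\rm i.] Problem \eqref{GEP} with $C=H$, $f_i=0$ and $A_i$ the $1$-Lipschitz gradients of convex functions. The answer is the furthest of the points $x-rA_ix$, for any $r>0$, and the residual is $\max_i\|A_ix\|$.
\item[\rm ii.] The common fixed point problem for firmly nonexpansive mappings $S_i$. The answer is the furthest of the points $S_ix$, and the residual is $\max_i\|x-S_ix\|$.
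\end{itemize}
\end{corollary}
\begin{proof}
Take $A_i=I-T_1^i$ and $S_i=T_1^i$, and use Lemma~\ref{prox}. In both cases an answer carries the same information as a furthest answer to the query $(x,1)$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{frame} allows any fixed finite number of queries and answers in a round; only the union bound changes. So Theorem~\ref{theo1} also holds for methods that query many points at once. If each function is repeated $p$ times, the $p$ furthest outputs all have furthest indices. Hence the theorem also holds when these $p$ outputs are reported, provided $N\ge p(L(b-1)+4)$.
\end{remark}

We now turn to projections. As noted in Section~\ref{intro}, exact selection is compatible with acceleration in this case. It is known that inexact first-order information can prevent acceleration \cite{DGN}. In the next construction the sets are few and all projections are exact. Only the choice of the index is approximate.

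\begin{construction}\label{con2}
\textbf{Initialization.} Choose $0<t<1$ and integers $b\ge2$, $L\ge1$ and $1\le K<b^L$. Take a frame $e_1,\dots,e_K$ and set
$$q=\frac{1-t}5,\qquad \delta=\frac{q^L}3,\qquad \rho=\frac{2\sqrt K}{1-t}.$$
Let $s(x)=\langle x,e_*\rangle$, $\xi_0(x)=1$ and $\xi_w(x)=\langle x,e_w\rangle$, and put
$$\psi_w=q^{l(w)+1}(\xi_{w^-}-\xi_w-3\delta),\qquad 1\le w\le K .$$
\textbf{Step 1.} Let $Q_1=\{x:s(x)=0,\ \|x\|\le\sqrt K\}$.

\noindent\textbf{Step 2.} For each type $\tau$ let
$$Q_\tau=\{x:s(x)\ge0,\ s(x)\ge\psi_w(x)\text{ for all } w\le K\text{ of type }\tau\}.$$
\end{construction}

These $L(b-1)+1$ closed convex sets contain $u=\sum_we_w$. Let $Q_i^{[k]}$ be obtained by deleting the constraints with $w>k$, and put $T_i^{[k]}(x,r)=P_{Q_i^{[k]}}x$. Safe indices are defined as before. The index $1$ is always safe.

\begin{lemma}\label{chain2}
Let $0\le k<K$ and let $x$ be $k$-blind. Then $\max_id(x,Q_i)>q^L/5$, and some $t$-furthest index at $x$ is safe.
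\end{lemma}
\begin{proof}
If $\|x\|>\rho$, then for every $i$
$$d(x,Q_1)\ge\|x\|-\sqrt K\ge t(\|x\|+\sqrt K)\ge t\,d(x,Q_i),$$
and $d(x,Q_1)>1$. So assume that $|\xi_w(x)|\le\delta$ for all $w>k$.

Put $\nu=k+1$. For $0\le l\le L$ let $\nu_l$ be the largest multiple of $b^l$ not exceeding $\nu$, and define
$$\sigma_l=\xi_{\nu_l}(x),\qquad G=\max_{0\le l\le L}q^l\sigma_l,\qquad \kappa=\sqrt{1+2q^2}.$$
Since $\sigma_L=1$ and $\sigma_0\le\delta$, we have $G\ge q^L$, and $G=q^{j+1}\sigma_{j+1}$ for some $j\ge0$. Then $\sigma_j\le q\sigma_{j+1}<\sigma_{j+1}$. Hence $\nu_j\ne\nu_{j+1}$, so $a=\nu_j$ is a prefix of $\nu$ of level $j$, with $a^-=\nu_{j+1}$. Moreover,
$$\psi_a(x)\ge G-qG-3\delta q\ge(1-2q)G .$$
Let $\Delta=\max\{d(x,Q_1),d(x,Q_{\tau(a)})\}$. The normal vector of the constraint $s\ge\psi_a$ has norm at most $\kappa$. Therefore $\kappa\Delta\ge\max\{s(x),(1-2q)G-s(x)\}$. Since $q<1/5$, this gives $\Delta\ge(1-2q)G/(2\kappa)>q^L/5$. Treating the cases $s(x)\ge G/2$ and $s(x)<G/2$ separately, we also obtain
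\begin{equation}\label{Delta}
\kappa\Delta\ge(1-4q)(G-s(x)).
\end{equation}

Now let $\tau=(l,c)$ be a type that is not safe, and put $y=P_{Q_\tau}x$. Some constraint with $w>\nu$ holds with equality at $y$. The optimality conditions for the projection give nonnegative multipliers with
$$y-x=\lambda_0e_*+\sum_{\tau(w')=\tau}\lambda_{w'}(e_*-\nabla\psi_{w'}).$$
Hence $\|y-x\|\le\kappa(s(y)-s(x))$. The gradients $\nabla\psi_{w'}$ of one type are mutually orthogonal, so
$$0\le s(y)=\psi_w(y)\le\psi_w(x).$$
If $w^->k$, then $\psi_w(x)<0$, which is impossible. Thus $w^-<\nu<w$. By Lemma~\ref{digits}.i, $\tau\ne\tau(a)$; in other words, $\tau(a)$ is safe. Furthermore $w^-=\nu_{l+1}$, so $\psi_w(x)\le q^{l+1}\sigma_{l+1}\le G$. Consequently $d(x,Q_\tau)\le\kappa(G-s(x))$, and \eqref{Delta} gives
$$\Delta\ge\frac{1-4q}{1+2q^2}\,d(x,Q_\tau)\ge(1-5q)\,d(x,Q_\tau)=t\,d(x,Q_\tau).$$
This holds for every index that is not safe, and $\Delta$ is attained at a safe index. So the safe index with the largest distance is $t$-furthest.
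\end{proof}

\begin{theorem}\label{theo2}
Let $H$ be infinite-dimensional, $0<t<1$ and $q=(1-t)/5$. Let $b\ge2$, $L\ge1$ and $N\ge L(b-1)+1$ be integers, and suppose that
$$1\le n\le\frac1{50}\min\{b^L,\ q^{2L}\Lambda^2\}.$$
For every method with $n$ rounds there are closed convex sets $Q_1,\dots,Q_N$ with $d(x_0,\bigcap_iQ_i)\le R$, and a choice of a $t$-furthest index at each point of $H$, such that $\max_id(x^n,Q_i)>\eps$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
Take $x_0=0$ and $\eps=q^L/5$. Use Construction~\ref{con2} with $K=n+1\le2n$, and add copies of $H$ to reach $N$ sets. Then $K<b^L$ and $\|u\|=\sqrt K\le q^L\Lambda/5=R$.

At a point $x$, take the least $k<K$ for which $x$ is $k$-blind, and answer with the index from Lemma~\ref{chain2}. If there is no such $k$, answer with a furthest index. An index that is safe for $k$ is safe for every $k'>k$, because $Q_i\subset Q_i^{[k'+1]}\subset Q_i^{[k+1]}$. So Lemma~\ref{frame} applies, and Lemma~\ref{chain2} bounds the residual of the output from below.
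\end{proof}

\begin{corollary}\label{cor4}
Fix $t,\eta\in(0,1)$. There are $c_1,c_2>0$, depending only on $t$ and $\eta$, such that for all large $\Lambda$:
\begin{itemize}
\item[\rm i.] if $N\ge c_1\log\Lambda$, then $\mathcal P_N^t(\Lambda)\ge c_2\Lambda^{2-\eta}$;
\item[\rm ii.] if $N\ge\Lambda^\eta$, then $c_2\Lambda^2\le\mathcal P_N^t(\Lambda)\le\lceil16\Lambda^2/t^2\rceil$.
\end{itemize}
\end{corollary}
\begin{proof}
For i, apply Theorem~\ref{theo2} with $b=\lceil q^{-4/\eta}\rceil$ and $L=\lceil2\log_b\Lambda\rceil$. Then $b^L\ge\Lambda^2$ and $q^{2L}\ge q^2\Lambda^{-\eta}$. For ii, take $L$ and $b$ as in Corollary~\ref{cor1}.ii and use Lemma~\ref{upper}.
\end{proof}

\begin{remark}
For $N\ge2\log_2\Lambda+5$, Corollary~\ref{cor1} shows that inertia, anchoring, extra cuts or randomization can improve the worst-case round count of \eqref{Hieu} by at most a polylogarithmic factor, as long as only the furthest element is used. We have not determined $\mathcal C_N(\Lambda)$ for fixed $N$, or the best power of the logarithm. Theorem~\ref{theo1} does not cover unbounded proximal step sizes.
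\end{remark}

\section{Numerical example}\label{example}
The following computation, which can be checked by hand, illustrates Lemma~\ref{chain}. In Construction~\ref{con1} take $L=2$, $b=10^6$, $m=1$ and $J=b^2-1$. Then $N=2\cdot10^6+2$ and
$$E=144,\qquad D=160E,\qquad \theta_1=24E,\qquad \pi_0^2=12,\qquad \pi_1^2=15 .$$
Put $h=640000$, and let $x=\sum_j\xi_je_j$ have the following coordinates. They decrease linearly from $D$ to $D/2$ for $0\le j\le h$, equal $D/2$ for $h\le j\le b$, decrease linearly to $0$ for $b\le j\le b+h$, and vanish afterwards. This point is $(b+h)$-blind. We query it with $r=1$.

We have $g_1(x)=g_2(x)=0$, so these two resolvents do not move $x$. For $i=3,4$, Lemma~\ref{prox}.i gives
$$\|x-T_1^ix\|^2\le g_i(x)\le80E/\sqrt h=14.4 .$$
The functions of level $0$ are $\sqrt{14}$-Lipschitz. For the type $(1,1)$ the only active piece is $V_b$, and for a type $(1,c)$ with $c\ge2$ it is $U_{cb}$. This gives the following table.
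\begin{center}
\begin{tabular}{l|c|c|c}
index $i$ & $g_i(x)$ & $T_1^ix-x$ & $\|T_1^ix-x\|^2$\\ \hline
$1,\,2$ & $0$ & $0$ & $0$\\
$3,\,4$ & $\le14.4$ & & $\le14.4$\\
$(0,c)$ & $\le46E$ & & $\le14$\\
$(1,1)$ & $56E$ & $e_b-\sqrt{15}\,e_*$ & $16$\\
$(1,c)$, $c\ge2$ & $138E$ & $2e_{cb}$ & $4$
\end{tabular}
\end{center}
The types $(1,c)$ with $c\ge2$ have the largest function values, and their resolvents reveal $b-2$ new vectors of the frame. All these outputs are discarded. The furthest output is that of the type $(1,1)$, and it involves only $e_*$ and $e_b$, which lie in the part of the space already explored.

\end{document}
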